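# Second order necessary conditions in Pontryagin form for evolution equations with final point equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for semilinear evolution equations in separable Banach spaces, with $C^2$ data, a bounded control set and final point equality and inequality constraints. Suppose that the closure of the linearized reachable set of the equality constraint has an interior point or lies in a closed hyperplane. We prove that, for a given critical direction, a single multiplier satisfies both the Pontryagin minimum principle and the second order inequality of Frankowska and Lü. With finitely many equality constraints, the hypothesis is automatic and every critical direction is allowed. With infinitely many, the direction must also satisfy an integrable tangency condition. Counterexamples show that this condition cannot be dropped, and that no weaker hypothesis on the reachable set alone is sufficient. The result is deduced from a theorem for relaxed directions, which also allows state constraints.

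**Mathematics Subject Classification.** 49K20, 49K27.

## 1. Introduction

Let $X\subset H$ be real separable Banach spaces with continuous dense embedding, and let $A$ generate a $C_0$-semigroup on $X$. Fix $T>0$, $x_0\in X$ and a nonempty bounded separable metric space $(U,d)$. On the set $\mathcal U$ of measurable maps $[0,T]\to U$ we use the distance $\mathbf d(u,v)=\int_0^Td(u(t),v(t))\,dt$. We minimize $g_0(x(T))$ over the solutions of
$$x_t(t)=Ax(t)+f(t,x(t),u(t)),\qquad x(0)=x_0,\quad u\in\mathcal U, \tag{1.1}$$
subject to
$$g_j(x(T))\le0\quad(j=1,\dots,r),\qquad h(x(T))=0. \tag{1.2}$$
Here $g_j:X\to\mathbb R$ and $h:X\to H_2$, where $H_2$ is a Banach space. The letter $C$ stands for various constants. The standing assumptions are the following.

**(A1)** *There is $q\in[1,\infty)$ such that*
$$\Big|\int_0^te^{A(t-s)}\phi(s)\,ds\Big|_X\le C|\phi|_{L^q(0,t;H)}\qquad\forall\,t\in[0,T],\ \phi\in L^q(0,T;X).$$

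**(A2)** *The maps $g_j$ and $h$ are $C^2$. The map $f:[0,T]\times X\times U\to H$ is measurable in $t$, twice Fréchet differentiable in $x$, and $|f(t,x,u)|_H\le C(1+|x|_X)$. The maps $f,f_x,f_{xx}$ are continuous in $(x,u)$ and bounded on $[0,T]\times B\times U$ for every bounded $B\subset X$.*

The basic case is $X=H$, $q=1$, where (A1) holds for every semigroup. The second space serves to include parabolic equations.

By (A1), the convolution extends to a bounded operator $\mathcal S:L^q(0,T;H)\to C([0,T];X)$ obeying the same estimate. We read (1.1) as $x=e^{A\cdot}x_0+\mathcal Sf(\cdot,x,u)$. Picard iteration and Gronwall's lemma, applied to $|x(t)|_X^q$, give a unique solution $x^u$, bounded independently of $u$. The pair $(x^u,u)$ is *admissible* if it satisfies the constraints.

**Definition 1.1.** A *local minimizer* is an admissible pair $(\bar x,\bar u)$ whose cost is minimal among the admissible pairs with controls in some $\mathbf d$-neighbourhood of $\bar u$.

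For the first order theory of such problems, based on finite codimensionality, see [7, 12, 13]. In finite dimensions, second order conditions with multipliers satisfying the maximum principle are known in several forms [2, 6, 10, 11, 16]. Frankowska, Marchini and Mazzola [9] combine a minimum principle with a second order inequality for evolution systems under functional state constraints and end point constraints.

The closest work is that of Frankowska and Lü [8], who treat (1.1)–(1.2) in Hilbert spaces. Their main result [8, Thm. 2.5] has three hypotheses on the equality constraint:

- the origin is interior to the closed linearized reachable set $\mathcal R\subset H_2$;
- $h_x(\bar x(T))$ is onto;
- a certain second order set, depending on the critical direction, has an interior point in a closed subspace containing it (their (H4)).

The direction must also satisfy a uniform tangency estimate. Their multiplier is only shown to make the Hamiltonian stationary on the Clarke tangent cone to $U$. They point out, after their Theorem 2.3, that they have no infinite dimensional analogue of the result of [10] with the maximum principle.

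We prove such an analogue. We remove (H4) and the surjectivity assumption, and we ask only that $\mathcal R$ have some interior point or lie in a closed hyperplane. This is the weakest sufficient hypothesis on $\mathcal R$. The tangency estimate is removed when $\dim H_2<\infty$. Otherwise it is weakened, and we show that it cannot be removed.

There are three obstacles.

- If $0\in\partial\mathcal R$, the end point map need not be open. We restore feasibility only for residuals in an open cone, by an iteration of Lyusternik–Graves type (compare [14]).
- Weak second order variations need not have interior points. We separate them from a cone generated by needle variations. This replaces (H4) and produces the minimum principle at the same time.
- A general critical direction may have no second order expansion in $L^q$. If $\dim H_2<\infty$, we truncate it and restore criticality with a scalar factor depending on time. A multiplier in the relative interior of the multiplier cone then controls the passage to the limit.

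The correction of second order variations by needle variations is an idea taken from [8]. The truncation is related to density arguments for polyhedric sets with finitely many additional constraints [3, 15]. Here $U$ may be nonconvex and curved.

Section 2 contains the statements, Section 3 the tools, and Section 4 the proofs. Examples follow in Section 5.

## 2. Statement of the main results

For a subset $K$ of a Banach space and $z\in K$, the adjacent sets are
$$T^b_K(z)=\{v\mid \operatorname{dist}(z+\varepsilon v,K)=o(\varepsilon)\},\qquad T^{b(2)}_K(z,v)=\{w\mid \operatorname{dist}(z+\varepsilon v+\varepsilon^2w,K)=o(\varepsilon^2)\},$$
where $\varepsilon\to0+$.

Fix an admissible pair $(\bar x,\bar u)$. We write $f[t]=f(t,\bar x(t),\bar u(t))$, and likewise for derivatives. For $\phi\in L^q(0,T;H)$, let $y=\mathcal Y\phi$ solve $y=\mathcal S(f_x[\cdot]y+\phi)$, that is,
$$y_t=Ay+f_x[t]y+\phi,\qquad y(0)=0. \tag{2.1}$$
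The operator $\mathcal Y:L^q(0,T;H)\to C([0,T];X)$ is bounded. Put
$$\mathcal R=\operatorname{cl}\big\{h_x(\bar x(T))(\mathcal Y\phi)(T)\ \big|\ \phi\text{ measurable},\ \phi(t)\in\overline{\rm co}\,f(t,\bar x(t),U)-f[t]\text{ a.e.}\big\}. \tag{2.2}$$
This is the set $\operatorname{cl}h_x(\bar x(T))(R^L)$ of [8]. It is closed, bounded and convex, and contains $0$. Our qualification is:

**(Q)** *$\mathcal R$ has an interior point, or is contained in a closed hyperplane of $H_2$.*

It holds whenever $\dim H_2<\infty$, and more generally whenever $\mathcal R$ is finite codimensional in the sense of [12].

For $\lambda=(\alpha,\beta)\in\mathbb R^{r+1}\times H_2'$, set
$$l(x,\lambda)=\sum_{j=0}^r\alpha_jg_j(x)+\langle\beta,h(x)\rangle,\qquad \mathcal H(t,x,u,p)=\langle p,f(t,x,u)\rangle .$$
Since $H$ is separable, there is a weak\* measurable $p=p_\lambda:[0,T]\to H'$, unique a.e., with $|p|\in L^{q'}(0,T)$, $1/q+1/q'=1$, such that
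$$\int_0^T\langle p,\phi\rangle\,dt=l_x(\bar x(T),\lambda)(\mathcal Y\phi)(T)\qquad\forall\,\phi\in L^q(0,T;H). \tag{2.3}$$
This is the transposition solution of $-p_t=A^*p+\mathcal H_x[t]$, $p(T)=l_x(\bar x(T),\lambda)$. When $X=H$ is a Hilbert space, it is the mild solution used in [8].

Let $\Lambda_P$ be the set of $\lambda\ne0$ with $\alpha\in\mathbb R^{r+1}_+$, $\alpha_jg_j(\bar x(T))=0$ for $j\ge1$, and
$$\mathcal H(t,\bar x(t),\bar u(t),p_\lambda(t))=\min_{v\in U}\mathcal H(t,\bar x(t),v,p_\lambda(t))\quad\text{a.e.} \tag{2.4}$$

Our first theorem uses derivatives with respect to the control.

**(A3)** *$U$ is a bounded closed subset of a separable Banach space $H_1$, with the induced metric. The map $f$ is defined on $[0,T]\times X\times H_1$, is measurable in $t$ and $C^2$ in $(x,u)$. Its first and second derivatives are bounded on $[0,T]\times B\times\operatorname{co}U$ for every bounded $B\subset X$.*

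We call $(y,u)$ a *critical pair* if $u\in L^{2q}(0,T;H_1)$, $u(t)\in T^b_U(\bar u(t))$ a.e., $y=\mathcal Y(f_u[\cdot]u)$, and
$$h_x(\bar x(T))y(T)=0,\qquad g_{j,x}(\bar x(T))y(T)\le0\ \text{ if } j=0\text{ or }g_j(\bar x(T))=0. \tag{2.5}$$
For such a pair put $V(t)=T_U^{b(2)}(\bar u(t),u(t))$ and, with $\inf\emptyset=+\infty$,
$$\Upsilon(t,\lambda)=\inf_{v\in V(t)}\mathcal H_u[t]v,$$
$$\Omega(y,u,\lambda)=l_{xx}(\bar x(T),\lambda)(y(T),y(T))+\int_0^T\big(\mathcal H_{xx}[t](y,y)+2\mathcal H_{xu}[t](y,u)+\mathcal H_{uu}[t](u,u)\big)dt .$$
The following condition is used only when $\dim H_2=\infty$.

**(T)** *$V$ has a selection in $L^q(0,T;H_1)$, and there are $\varepsilon_0>0$ and $c\in L^q(0,T)$ such that*
$$\operatorname{dist}(\bar u(t)+\varepsilon u(t),U)\le c(t)\varepsilon^2\quad\text{a.e., for all }\varepsilon\in[0,\varepsilon_0]. \tag{2.6}$$

**Theorem 2.1.** *Assume (A1)–(A3). Let $(\bar x,\bar u)$ be a local minimizer satisfying (Q), and let $(y,u)$ be a critical pair. If $\dim H_2=\infty$, assume also (T). Then there is $\lambda=(\alpha,\beta)\in\Lambda_P$ such that $\alpha_jg_{j,x}(\bar x(T))y(T)=0$ for all $j$ and*
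$$\frac12\Omega(y,u,\lambda)+\int_0^T\Upsilon(t,\lambda)\,dt\ge0. \tag{2.7}$$
*The function $\Upsilon(\cdot,\lambda)$ is measurable with integrable negative part. It is integrable if $V$ has a selection in $L^q$.*

**Remark 2.2.** The setting of [8, Thm. 2.5] is $X=H$, $q=1$, with $H$ and $H_2$ Hilbert spaces. There, (T) is required with $L^2$ in place of $L^1$, whatever the dimension of $H_2$. The derivative bounds are written in [8] for $u\in U$, but the proof of their Lemma 3.18 uses them on segments with ends in $U$. This is made explicit in (A3).

Condition (2.4) implies the stationarity condition of [8]. Inequality constraints that hold on a whole neighbourhood of $\bar x(T)$ can be deleted beforehand, which gives the complementarity condition in the form used there.

Hypothesis (Q) appears in [8, Thm. 2.9], together with (H4) and surjectivity. That theorem gives an inequality only for those second order variations which satisfy the twice linearized equality constraint. Finally, our two-space setting does not literally contain [8, Thm. 2.10], where $x_0\in H$ and directions in $L^2$ are allowed.

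**Remark 2.3 (normality).** Suppose $0\in\operatorname{int}\mathcal R$. Then $\alpha\ne0$ on $\Lambda_P$, since $\alpha=0$ and (2.4) give $\beta\ge0$ on $\mathcal R$. Let $R^{L(2)}$ be the set of values at $T$ of
$$\mathcal Y\big(f_u[\cdot]v+\tfrac12f_{xx}[\cdot](y,y)+f_{xu}[\cdot](y,u)+\tfrac12f_{uu}[\cdot](u,u)\big),$$
where $v$ ranges over the $L^q$ selections of $V$. By (2.3) and (2.7), $l_xw_T+\frac12l_{xx}(y(T),y(T))\ge0$ for $w_T\in\operatorname{cl}R^{L(2)}$, the derivatives being taken at $\bar x(T)$.

Hence $\alpha_0>0$ if some such $w_T$ satisfies $h_xw_T+\frac12h_{xx}(y(T),y(T))=0$ and $g_{j,x}w_T+\frac12g_{j,xx}(y(T),y(T))<0$ for all active $j\geq1$. This gives [8, Thm. 2.7] without its additional controllability hypothesis (2.21).

The next two theorems show that (Q) cannot be weakened and that (2.6) cannot be omitted. In both, $X=H$, $q=1$, $r=0$, the set $U$ is convex and $f$ is affine in $u$. Thus (2.4) is equivalent to stationarity, and the conclusion of [8, Thm. 2.5] fails as well.

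**Theorem 2.4.** *Let $H_2$ be separable. Let $M\subset H_2$ be any closed bounded convex set that contains $0$, has empty interior and lies in no closed hyperplane. There are a problem satisfying (A1)–(A3), a global minimizer with $\mathcal R=M$ and $h_x(\bar x(T))$ onto, and a critical pair satisfying (T), such that (2.7) fails for every $\lambda\in\Lambda_P$.*

**Theorem 2.5.** *Let $H_2$ be an infinite dimensional separable Hilbert space. There are a problem satisfying (A1)–(A3), a global minimizer with $0\in\operatorname{int}\mathcal R$, and a bounded critical pair, such that $0\in V(t)$ a.e. and (2.6) holds with $c(t)=1/(4t)$, but (2.7) fails for every $\lambda\in\Lambda_P$.*

We derive Theorem 2.1 from a result which does not use (A3) and allows an additional constraint
$$G(x(\cdot))\in K_0. \tag{2.8}$$
Here $Z_0$ is a Banach space, $G:C([0,T];X)\to Z_0$ is $C^2$, and $K_0\subset Z_0$ is a closed convex cone with nonempty interior. Pointwise state constraints correspond to the cone of nonpositive functions in $C([0,T])$. The choice $Z_0=\{0\}$ gives back the original problem. Put
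$$Z=\mathbb R^{r+1}\times Z_0\times H_2,\qquad K=\mathbb R_-^{r+1}\times K_0\times\{0\},$$
$$\Phi(x)=\big(g_0(x(T))-g_0(\bar x(T)),\,g_1(x(T)),\dots,g_r(x(T)),\,G(x),\,h(x(T))\big).$$
Write $\bar\Phi,\Phi',\Phi''$ for the value and the derivatives of $\Phi$ at $\bar x$. For $\lambda\in Z'$, define $p_\lambda$ by
$$\int_0^T\langle p_\lambda,\phi\rangle\,dt=\lambda(\Phi'\mathcal Y\phi)\qquad\forall\,\phi\in L^q(0,T;H). \tag{2.9}$$
Now $\Lambda_P$ denotes the set of $\lambda\neq0$ satisfying (2.4) and $\lambda(k-\bar\Phi)\le0$ for all $k\in K$. For $Z_0=\{0\}$ these definitions agree with the earlier ones.

A *relaxed control* is a finite sum $\mu(t)=\sum_i\theta_i(t)\delta_{u_i(t)}$ of Dirac masses, with $u_i\in\mathcal U$ and measurable $\theta_i\ge0$ of sum $1$. We set
$$f(t,x,\mu)=\sum_i\theta_i(t)f(t,x,u_i(t)),\qquad \mathbf d(\mu,\bar u)=\int_0^T\sum_i\theta_i\,d(u_i,\bar u)\,dt,$$
$$\Delta_\mu(t)=f(t,\bar x(t),\mu)-f[t].$$

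**Definition 2.6.** Fix a sequence $\varepsilon_n\to0$ in $(0,1]$. A *direction* is a pair $(\phi,\Psi)$, where $\phi\in L^q(0,T;H)$ and $\Psi:[0,T]\to\mathcal L(X;H)$, with $\Psi(\cdot)x$ measurable for each $x$ and $|\Psi|\in L^q(0,T)$. Relaxed controls $\mu_n$ *generate* a measurable map $w:[0,T]\to H$ if $\mathbf d(\mu_n,\bar u)\to0$ and
$$\operatorname{err}_n(t):=\Big|\frac{\Delta_{\mu_n}(t)-\varepsilon_n\phi(t)}{\varepsilon_n^2}-w(t)\Big|_H+\Big|\frac{f_x(t,\bar x(t),\mu_n)-f_x[t]}{\varepsilon_n}-\Psi(t)\Big|_{\mathcal L(X;H)}\to0\quad\text{a.e.} \tag{2.10}$$
The set of all such $w$ is denoted by $W(\phi,\Psi)$. Its subset $W_q(\phi,\Psi)$ consists of the $w\in L^q(0,T;H)$ that can be generated with, in addition, $\operatorname{err}_n\to0$ in $L^q$.

Given a direction, put $y=\mathcal Y\phi$ and $\mathcal T=T_K^{b(2)}(\bar\Phi,\Phi'y)$. When $Z_0=\{0\}$, the set $\mathcal T$ is nonempty exactly when (2.5) holds, and then $0\in\mathcal T$.

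**Theorem 2.7.** *Assume (A1) and (A2). Let $(\bar x,\bar u)$ be a local minimizer under the constraints (1.2) and (2.8), satisfying (Q). Let $(\phi,\Psi)$ be a direction with $\mathcal T\ne\emptyset$. Suppose that either*

*(a) $W_q(\phi,\Psi)\ne\emptyset$, or*

*(b) $W(\phi,\Psi)\ne\emptyset$, $Z_0=\{0\}$ and $\dim H_2<\infty$.*

*Then there is $\lambda\in\Lambda_P$ such that*
$$\frac12\lambda\big(\Phi''(y,y)\big)+\int_0^T\Big\langle p_\lambda,\Psi y+\frac12f_{xx}[t](y,y)\Big\rangle dt+\inf_{w\in W(\phi,\Psi)}\int_0^T\langle p_\lambda,w\rangle\,dt\ \ge\ \sup_{k\in\mathcal T}\lambda(k). \tag{2.11}$$
*The integrands $\langle p_\lambda,w\rangle$ are nonnegative, and the right-hand side is $0$ if $Z_0=\{0\}$.*

**Remark 2.8.** The right-hand side of (2.11) is the usual curvature term of the constraint [4, 5]. For a relaxed control $\nu$, the controls $(1-\varepsilon_n)\delta_{\bar u}+\varepsilon_n\nu$ show that $0\in W_q(\phi,\Psi)$ for $\phi=\Delta_\nu$ and $\Psi=f_x(\cdot,\bar x,\nu)-f_x[\cdot]$. So (2.11) also gives, for evolution equations, needle type conditions like those of [6, 16]. Section 5.3 uses a direction that is neither of weak nor of needle type.

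## 3. Preliminaries

In this section we assume (A1) and (A2). The trajectory $x^\mu$ of a relaxed control is defined in the same way as $x^u$, and all these trajectories lie in one bounded set. We abbreviate $\Phi(\mu)=\Phi(x^\mu)$ and $L(\mu)=\Phi'\mathcal Y\Delta_\mu$. The norm of $C([0,T];X)$ is denoted by $\|\cdot\|$.

### 3.1. Relaxed controls

Subtracting the equations and applying Gronwall's lemma to $|x^\nu(t)-x^\mu(t)|^q_X$, we obtain
$$\|x^\nu-x^\mu\|\le C\big\|\mathcal S\big(f(\cdot,x^\mu,\nu)-f(\cdot,x^\mu,\mu)\big)\big\|\le C\big|f(\cdot,x^\mu,\nu)-f(\cdot,x^\mu,\mu)\big|_{L^q}. \tag{3.1}$$

**Lemma 3.1.** *Let $\mathbf d(\mu_n,\bar u)\to0$ and $\eta_n\to0+$. For $F\in\{f,f_x,f_{xx}\}$,*
$$\sup_{|x-\bar x(t)|\le\eta_n}|F(t,x,\mu_n)-F[t]|\to0\quad\text{in }L^q(0,T).$$
*In particular, $\|x^{\mu_n}-\bar x\|\to0$.*

*Proof.* For $0<\eta\le1$, let $\omega(t,\eta)$ be the supremum of $|F(t,x,v)-F[t]|$ over $|x-\bar x(t)|<\eta$ and $d(v,\bar u(t))<\eta$. This function is bounded, is measurable in $t$ by separability, and tends to $0$ with $\eta$.

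If $\eta_n<\eta$ and $\mu_n=\sum_i\theta_i\delta_{u_i}$, the supremum in the statement is at most
$$\omega(t,\eta)+C\eta^{-1}\sum_i\theta_i(t)d(u_i(t),\bar u(t)).$$
The last sum is bounded and tends to $0$ in $L^1$, hence in $L^q$. Let $n\to\infty$ and then $\eta\to0$. The final assertion follows from (3.1). ∎

The next lemma is the classical chattering construction.

**Lemma 3.2.** *Let $\mu=\sum_i\theta_i\delta_{u_i}$. There are $u^m\in\mathcal U$ such that $\|x^{u^m}-x^\mu\|\to0$, $\mathbf d(u^m,\bar u)\to\mathbf d(\mu,\bar u)$, and, for each $i$, $u^m=u_i$ on a set of measure $\int_0^T\theta_i\,dt$.*

*Proof.* Divide $[0,T]$ into $m$ equal intervals. Divide each such interval $I$ into subintervals of lengths $\int_I\theta_i$. Let $E_i^m$ be the union of the $i$-th subintervals, and put $u^m=u_i$ on $E^m_i$. The function $\chi_m=1_{E_i^m}-\theta_i$ is bounded by $1$, and its integral over any interval has modulus at most $2T/m$. So $\chi_m\to0$ weakly\* in $L^\infty$, which gives the convergence of the distances.

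By (3.1), it remains to prove that $\|\mathcal S(\chi_m\psi)\|\to0$ for each $\psi\in L^q(0,T;H)$. By density and linearity, we may take $\psi=1_J\xi$, with $J$ an interval and $\xi\in D(A)$. Put $P_m(t)=\int_0^t\chi_m1_J$. Integration by parts gives
$$\mathcal S(\chi_m\psi)(t)=P_m(t)\xi+\int_0^tP_m(s)e^{A(t-s)}A\xi\,ds,$$
which is $O(1/m)$ uniformly in $t$. ∎

Define the closed convex set
$$\Gamma=\operatorname{cl}\{\bar\Phi+L(\mu)-k\mid \mu\text{ a relaxed control},\ k\in K\}\subset Z.$$

**Lemma 3.3.** *We have $\Lambda_P\cup\{0\}=\{\lambda\in Z'\mid\lambda\ge0\text{ on }\Gamma\}$. If $\operatorname{int}\mathcal R\neq\emptyset$, then $\operatorname{int}\Gamma\ne\emptyset$.*

*Proof.* Since $L(\bar u)=0$ and $\bar\Phi\in K$, a functional $\lambda$ is nonnegative on $\Gamma$ exactly when $\lambda(k-\bar\Phi)\le0$ on $K$ and $\int_0^T\langle p_\lambda,\Delta_\mu\rangle\ge0$ for all $\mu$. The latter property follows from (2.4). It also implies (2.4): take $\mu=1_E\delta_v+1_{E^c}\delta_{\bar u}$, with $E$ measurable and $v$ in a countable dense subset $U_0$ of $U$.

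Let $\nu_1,\nu_2,\dots$ enumerate the rational convex combinations of Dirac masses on $U_0$. Let $\phi$ be as in (2.2), and let $\gamma>0$. For a.e. $t$ there is a first index $i(t)$ with $|\Delta_{\nu_{i(t)}}(t)-\phi(t)|<\gamma$, and it is measurable in $t$. Use $\nu_{i(t)}$ where $i(t)\le N$, and $\delta_{\bar u(t)}$ elsewhere. Letting $N\to\infty$ and $\gamma\to0$ shows that $\phi$ is an $L^q$ limit of functions $\Delta_\mu$. Thus the $H_2$-components of the vectors $L(\mu)$ are dense in $\mathcal R$.

Write $Z=Z_1\times H_2$ and $K=K_1\times\{0\}$. The $Z_1$-components of $\bar\Phi+L(\mu)$ are bounded by some $N$. The cone $-K_1$ has nonempty interior, so it contains a ball $B(z_1,N+1)$. It follows that $B(z_1,1)\times\mathcal R\subset\Gamma$. ∎

### 3.2. An inverse mapping theorem along a cone

**Lemma 3.4.** *For every $\gamma>0$ there is $\eta\in(0,1)$ such that*
$$\big|\Phi((1-\tau)\delta_u+\tau\nu)-\Phi(u)-\tau L(\nu)\big|\le\gamma\tau$$
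*for all $u\in\mathcal U$ with $\mathbf d(u,\bar u)<\eta$, all $\tau\in(0,\eta)$ and all relaxed controls $\nu$.*

*Proof.* Take sequences $u_n\to\bar u$ and $\tau_n\to0+$, and arbitrary $\nu_n$. Let $x_n$ and $x_n'$ be the trajectories of $u_n$ and $(1-\tau_n)\delta_{u_n}+\tau_n\nu_n$, and put $\xi_n=x_n'-x_n$. Then $x_n\to\bar x$, and $\|\xi_n\|\le C\tau_n$ by (3.1). Moreover, $\xi_n=\mathcal Y(\tau_n\Delta_{\nu_n}+R_n)$, where
$$\begin{aligned}R_n={}&\int_0^1\big(f_x(t,x_n+\theta\xi_n,u_n)-f_x[t]\big)\xi_n\,d\theta\\&+\tau_n\big(f(t,x_n',\nu_n)-f(t,\bar x,\nu_n)\big)-\tau_n\big(f(t,x_n',u_n)-f[t]\big).\end{aligned}$$
The middle term is bounded by $C\tau_n\|x_n'-\bar x\|$. The other two are $o(\tau_n)$ in $L^q$ by Lemma 3.1. Since $\Phi$ is $C^1$, we get $\Phi(x_n')-\Phi(x_n)=\tau_nL(\nu_n)+o(\tau_n)$. The sequences were arbitrary, so the lemma follows. ∎

**Theorem 3.5.** *Let $\zeta\in\operatorname{int}\Gamma$ and $D=T\operatorname{diam}U$. There are $\rho,\eta>0$ with the following property. Suppose that $\mathbf d(\mu,\bar u)<\eta$, $0<s<\eta$, $a\in Z$, $|a|<\eta$, and*
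$$\operatorname{dist}(\Phi(\mu)+a+s\zeta,K)<\rho s. \tag{3.2}$$
*Then there is $u^*\in\mathcal U$ with $\Phi(u^*)+a\in K$ and $\mathbf d(u^*,\bar u)\le\mathbf d(\mu,\bar u)+(1+D)s$.*

*Proof.* Choose $\rho>0$ with $B(\zeta,2\rho)\subset\Gamma$. Let $\eta_1$ be given by Lemma 3.4 for $\gamma=\rho/3$. Decrease it so that
$$|\Phi(u)-\bar\Phi|+|a|+s(|\zeta|+\rho)<\rho/3 \tag{3.3}$$
whenever $\mathbf d(u,\bar u)$, $|a|$ and $s$ are smaller than $\eta_1$.

**Step 1.** Suppose that these three bounds hold and that $u\in\mathcal U$ satisfies (3.2). Put $\tau=s/2$. We find $u'\in\mathcal U$ that satisfies (3.2) with $\tau$ in place of $s$, and differs from $u$ on a set of measure at most $\tau T$.

Write $\Phi(u)+a+s\zeta=k+e$, with $k\in K$ and $|e|<\rho s$. By (3.3), $|k-\bar\Phi|<\rho/3$. Since $\zeta-e/\tau\in\Gamma$, there are a relaxed control $\nu$ and $k'\in K$ with
$$|\bar\Phi+L(\nu)-k'-\zeta+e/\tau|<\rho/3.$$
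Put $\mu'=(1-\tau)\delta_u+\tau\nu$ and $k''=(1-\tau)k+\tau k'\in K$. Then
$$\begin{aligned}\Phi(\mu')+a+\tau\zeta-k''={}&\big[\Phi(\mu')-\Phi(u)-\tau L(\nu)\big]+\tau(k-\bar\Phi)\\&+\tau\big[\bar\Phi+L(\nu)-k'-\zeta+e/\tau\big].\end{aligned}$$
The right-hand side has norm strictly less than $\rho\tau$. Lemma 3.2, applied to $\mu'$, gives $u'$.

**Step 2.** Let $\eta=\eta_1/(2+D)$. By Lemma 3.2, some $u_0\in\mathcal U$ satisfies (3.2) and $\mathbf d(u_0,\bar u)<\mathbf d(\mu,\bar u)+s$. Repeating Step 1 gives controls $u_i$ that satisfy (3.2) with $2^{-i}s$ in place of $s$, and such that $\{u_i\ne u_{i-1}\}$ has measure at most $2^{-i}sT$. The repetition is legitimate because, at every stage,
$$\mathbf d(u_i,\bar u)<\mathbf d(\mu,\bar u)+(1+D)s<\eta_1.$$

By the Borel–Cantelli lemma, $u_i(t)$ is eventually constant for a.e. $t$. Call its limit $u^*(t)$. By (3.1), $\Phi(u_i)\to\Phi(u^*)$. As $K$ is closed, $\Phi(u^*)+a\in K$. ∎

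### 3.3. Second order expansions

For a direction $(\phi,\Psi)$ with $y=\mathcal Y\phi$, put
$$b(\phi,\Psi)=\tfrac12\Phi''(y,y)+\Phi'\mathcal Y\big(\Psi y+\tfrac12f_{xx}[\cdot](y,y)\big).$$
By (2.9), the first two terms of (2.11) add up to $\lambda(b(\phi,\Psi))$.

**Lemma 3.6.** *If $\mu_n$ generate $w\in L^q(0,T;H)$ with $\operatorname{err}_n\to0$ in $L^q$, then*
$$\Phi(\mu_n)=\bar\Phi+\varepsilon_n\Phi'y+\varepsilon_n^2\big(b(\phi,\Psi)+\Phi'\mathcal Yw\big)+o(\varepsilon_n^2).$$

*Proof.* Denote the two quotients in (2.10) by $w_n$ and $\Psi_n$, and let $\xi_n=x^{\mu_n}-\bar x$. By (3.1), $\|\xi_n\|\le C|\Delta_{\mu_n}|_{L^q}=O(\varepsilon_n)$. Taylor's formula in $x$ and Lemma 3.1 for $f_{xx}$ give
$$\xi_n=\mathcal Y\big(\varepsilon_n\phi+\varepsilon_n^2w_n+\varepsilon_n\Psi_n\xi_n+\tfrac12f_{xx}[\cdot](\xi_n,\xi_n)+R_n\big),\qquad|R_n|_{L^q}=o(\varepsilon_n^2).$$
Hence $\xi_n/\varepsilon_n\to y$ uniformly. Inserting this in the same identity, we find
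$$\varepsilon_n^{-2}(\xi_n-\varepsilon_ny)\to\mathcal Y\big(w+\Psi y+\tfrac12f_{xx}[\cdot](y,y)\big)$$
uniformly. Taylor's formula for $\Phi$ completes the proof. ∎

**Lemma 3.7.** *Let $w,w'\in W(\phi,\Psi)$, and let $\theta:[0,T]\to[0,1]$ be measurable.*

*(i) We have $\theta w+(1-\theta)w'\in W(\phi,\Psi)$ and $\theta w\in W(\theta\phi,\theta\Psi)$. The set $W_q(\phi,\Psi)$ is convex.*

*(ii) There are increasing measurable sets $E_i$, depending on $w$, whose union has full measure and which have the following properties. If $\theta=0$ outside some $E_i$, then $\theta w\in W_q(\theta\phi,\theta\Psi)$. If $w'\in W_q(\phi,\Psi)$, then $1_{E_i}w+1_{E_i^c}w'\in W_q(\phi,\Psi)$.*

*Proof.* Let $\mu_n$ and $\mu_n'$ generate $w$ and $w'$. For the controls $\theta\mu_n+(1-\theta)\mu_n'$, the error in (2.10) is at most $\theta\operatorname{err}_n+(1-\theta)\operatorname{err}_n'$. For $\theta\mu_n+(1-\theta)\delta_{\bar u}$ and the direction $(\theta\phi,\theta\Psi)$, it is $\theta\operatorname{err}_n$. This proves (i).

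For (ii), use Egorov's theorem to choose sets $E_i$ on which $w$ is bounded and $\operatorname{err}_n\to0$ uniformly, and apply the same error bounds. ∎

## 4. Proofs of the main results

*Proof of Theorem 2.7.* Write $W$, $W_q$ and $b$ for the objects attached to $(\phi,\Psi)$.

**Step 1. Signs.** Let $\lambda\in\Lambda_P$, and let $\mu_n$ generate $w\in W$. By (2.4), $\langle p_\lambda,\Delta_{\mu_n}\rangle\ge0$ a.e. Dividing by $\varepsilon_n$ gives $\langle p_\lambda,\phi\rangle\ge0$ a.e. Since $\mathcal T\ne\emptyset$, we have $\Phi'y\in T_K^b(\bar\Phi)$, and so $\int_0^T\langle p_\lambda,\phi\rangle=\lambda(\Phi'y)\le0$. Therefore $\langle p_\lambda,\phi\rangle=0$ a.e. and $\lambda(\Phi'y)=0$. The second order terms now give
$$\langle p_\lambda,w\rangle\ge0\ \text{ a.e.}\quad(w\in W),\qquad\lambda(k)\le0\quad(k\in\mathcal T). \tag{4.1}$$
This proves the last sentence of the theorem. Put
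$$\sigma(\lambda)=\inf_{w\in W}\int_0^T\langle p_\lambda,w\rangle\,dt\in[0,+\infty].$$
We must find $\lambda\in\Lambda_P$ with $\lambda(b)+\sigma(\lambda)\ge\sup_{\mathcal T}\lambda$.

Suppose that $\mathcal R$ lies in a closed hyperplane. Since $0\in\mathcal R$, some $\beta\ne0$ vanishes on $\mathcal R$. Both functionals $\pm(0,0,\beta)$ vanish on $\Gamma$, so they belong to $\Lambda_P$. One of them is nonnegative at $b$, and by (4.1) it satisfies (2.11). This case does not use optimality.

From now on we assume $\operatorname{int}\mathcal R\ne\emptyset$, so that $\operatorname{int}\Gamma\neq\emptyset$.

**Step 2. Case (a).** The set
$$\mathcal B=\{b+\Phi'\mathcal Yw-k\mid w\in W_q,\ k\in\mathcal T\}$$
is nonempty. It is convex, because $W_q$ and $\mathcal T$ are. We claim that it contains no point $-\kappa\zeta$ with $\kappa>0$ and $\zeta\in\operatorname{int}\Gamma$.

Suppose that it does, and put $s_n=\kappa\varepsilon_n^2$. Lemma 3.6 and the definition of $\mathcal T$ give relaxed controls $\mu_n$ with
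$$\mathbf d(\mu_n,\bar u)\to0,\qquad\operatorname{dist}(\Phi(\mu_n)+s_n\zeta,K)=o(s_n).$$
For large $n$, Theorem 3.5 applies with $s=s_n$ and $a=(s_n^2,0,\dots,0)$. It yields admissible controls $u_n^*\to\bar u$ whose costs are at most $g_0(\bar x(T))-s_n^2$. This contradicts local minimality and proves the claim.

The set $-\bigcup_{\kappa>0}\kappa\operatorname{int}\Gamma$ is nonempty, open and convex. Separating it from $\mathcal B$, we obtain $\lambda\ne0$ such that
$$\lambda(z)\ge-\kappa\lambda(\zeta)\qquad\forall\,z\in\mathcal B,\ \kappa>0,\ \zeta\in\operatorname{int}\Gamma.$$
Letting $\kappa\to\infty$ shows that $\lambda\ge0$ on $\operatorname{int}\Gamma$, hence on $\Gamma$. By Lemma 3.3, $\lambda\in\Lambda_P$. Letting $\kappa\to0$ gives
$$\lambda(b)+\int_0^T\langle p_\lambda,w\rangle\,dt\ge\sup_{\mathcal T}\lambda\qquad\forall\,w\in W_q. \tag{4.2}$$

Now let $w\in W$ and fix $w'\in W_q$. By Lemma 3.7(ii), (4.2) applies to $1_{E_i}w+1_{E_i^c}w'$. By (4.1), monotone convergence and the integrability of $\langle p_\lambda,w'\rangle$, we may let $i\to\infty$. So (4.2) holds on all of $W$, which is (2.11).

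**Step 3. Case (b): approximation of the direction.** Here $\dim Z<\infty$. Fix $w^0\in W$, and let $E_i$ be its sets from Lemma 3.7(ii). Consider the linear map
$$\ell:L^\infty(0,T)\to Z,\qquad\ell(\theta)=\Phi'\mathcal Y(\theta\phi).$$
We regard $L^\infty(E_i)$ as the subspace of functions vanishing outside $E_i$. The spaces $\ell(L^\infty(E_i))$ increase, so they all equal one space $Z_*$ for $i\ge i_0$. Since $\ell(1_{E_i})\to\ell(1)$, we have $\ell(1)\in Z_*$.

Let $P:Z_*\to L^\infty(E_{i_0})$ be a linear right inverse of $\ell$. For $i\ge i_0$, put
$$\pi_i=P\big(\ell(1)-\ell(1_{E_i})\big),\qquad\theta_i=\frac{1_{E_i}+\pi_i}{1+|\pi_i|_{L^\infty}}.$$
Then $|\pi_i|_{L^\infty}\to0$, and so $\theta_i\to1$ a.e. For large $i$, we have $0\le\theta_i\le1$, $\theta_i=0$ outside $E_i$, and
$$\Phi'\mathcal Y(\theta_i\phi)=\frac{\Phi'y}{1+|\pi_i|_{L^\infty}}.$$
Thus $\mathcal Y(\theta_i\phi)$ satisfies (2.5). By Lemma 3.7(ii), the direction $(\theta_i\phi,\theta_i\Psi)$ falls under case (a).

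Put $b_i=b(\theta_i\phi,\theta_i\Psi)$. Dominated convergence gives $b_i\to b$. Step 2 and Lemma 3.7(i) provide $\lambda_i\in\Lambda_P$ with $|\lambda_i|=1$ and $\lambda_i(b_i)+\int_0^T\theta_i\langle p_{\lambda_i},w\rangle\ge0$ for all $w\in W$. By (4.1) and $\theta_i\le1$,
$$\lambda_i(b_i)+\int_0^T\langle p_{\lambda_i},w\rangle\,dt\ge0\qquad\forall\,w\in W. \tag{4.3}$$

**Step 4. Case (b): passage to the limit.** By Lemma 3.3, $\Lambda_P\cup\{0\}$ is a closed convex cone. We may therefore assume that $\lambda_i\to\lambda\in\Lambda_P$. The difficulty is that $W$ may contain no integrable function.

If $\sigma=+\infty$ at some point of $\Lambda_P$, that point satisfies (2.11). Otherwise, choose $\lambda^\circ\ne0$ in the relative interior of $\Lambda_P\cup\{0\}$. Choose also $w^\circ\in W$ such that $\langle p_{\lambda^\circ},w^\circ\rangle$ is integrable. There is $\gamma>0$ with $\lambda^\circ-\gamma\lambda_i\in\Lambda_P\cup\{0\}$ for all $i$. Since $p_\lambda$ is linear in $\lambda$, (4.1) gives
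$$0\le\langle p_{\lambda_i},w^\circ\rangle\le\gamma^{-1}\langle p_{\lambda^\circ},w^\circ\rangle\quad\text{a.e.}$$

Let $w\in W$ and $F_N=\{t\mid|w(t)|\le N\}$. Applying (4.3) to $1_{F_N}w+1_{F_N^c}w^\circ\in W$, we obtain
$$\lambda_i(b_i)+\lambda_i\big(\Phi'\mathcal Y(1_{F_N}w)\big)+\gamma^{-1}\int_{F_N^c}\langle p_{\lambda^\circ},w^\circ\rangle\,dt\ge0.$$
Let $i\to\infty$, and then $N\to\infty$. By (2.9) and monotone convergence, $\lambda(b)+\int_0^T\langle p_\lambda,w\rangle\ge0$. Since $w$ was arbitrary, (2.11) holds. ∎

*Proof of Theorem 2.1.* Take $Z_0=\{0\}$. Theorem 2.7, applied to the zero direction, shows that $\Lambda_P\ne\emptyset$.

**Step 1.** The values of $V$ are closed. Its graph is measurable for the product of the Lebesgue and Borel $\sigma$-algebras, because the limit defining $V(t)$ can be taken along rational $\varepsilon$. By the measurable projection theorem and Castaing's representation [1, Chap. 8], the set $\{t\mid V(t)\ne\emptyset\}$ is measurable, and on it there are measurable selections $v^1,v^2,\dots$ whose values are dense in $V(t)$. Hence $\Upsilon(\cdot,\lambda)$ is measurable.

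Let $\lambda\in\Lambda_P$. By (2.4), $\mathcal H_u[t]u(t)\ge0$ a.e. By (2.3) and (2.5),
$$\int_0^T\mathcal H_u[t]u(t)\,dt=\sum_{j=0}^r\alpha_jg_{j,x}(\bar x(T))y(T),$$
and every term of the sum is nonpositive. So all these terms vanish, and $\mathcal H_u[t]u(t)=0$ a.e. Expanding (2.4) to second order now gives
$$\Upsilon(t,\lambda)\ge-\tfrac12\mathcal H_{uu}[t](u(t),u(t))\quad\text{a.e.}$$
The right-hand side is integrable, because $|p_\lambda|\in L^{q'}$ and $|u|^2\in L^q$. Also $\Upsilon(t,\lambda)\le\mathcal H_u[t]v(t)$ for every selection $v$ of $V$. This proves all assertions except (2.7).

If $V(t)=\emptyset$ on a set of positive measure, every $\lambda\in\Lambda_P$ satisfies (2.7). We may therefore assume $V(t)\ne\emptyset$ a.e.

**Step 2.** Put $\phi(t)=f_u[t]u(t)$ and $\Psi(t)=f_{xu}[t](\cdot,u(t))$. Let $v$ be any measurable selection of $V$. Choosing for each $t$ the first suitable point of a dense sequence in $U$, we obtain $u_n\in\mathcal U$ with
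$$|u_n-\bar u-\varepsilon_nu-\varepsilon_n^2v|\le\operatorname{dist}(\bar u+\varepsilon_nu+\varepsilon_n^2v,U)+\varepsilon_n^3.$$
Then $v_n:=\varepsilon_n^{-2}(u_n-\bar u-\varepsilon_nu)\to v$ a.e., and $\mathbf d(u_n,\bar u)\to0$. By Taylor's formula, the controls $u_n$ generate
$$w^v=f_u[\cdot]v+\tfrac12f_{uu}[\cdot](u,u)\in W(\phi,\Psi).$$
So hypothesis (b) of Theorem 2.7 holds if $\dim H_2<\infty$.

Under (T), take $v\in L^q$ and $\varepsilon_n\le\varepsilon_0$. Then $|v_n|\le c+2|v|+1$. The function $a_n=|u_n-\bar u|$ satisfies
$$a_n^2\le a_n\varepsilon_n|u|+\varepsilon_n^2|v_n|\operatorname{diam}U,$$
and therefore $a_n^2\le\varepsilon_n^2(|u|^2+2|v_n|\operatorname{diam}U)$. By (A3), both quotients in (2.10) are bounded by $C(1+|u|^2+|v|+c)\in L^q$. Dominated convergence gives $w^v\in W_q(\phi,\Psi)$, so hypothesis (a) holds.

**Step 3.** In both cases, Theorem 2.7 gives one $\lambda\in\Lambda_P$ such that
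$$\tfrac12\Omega(y,u,\lambda)+\int_0^T\mathcal H_u[t]v(t)\,dt\ge0$$
for every measurable selection $v$ of $V$. Given $\gamma>0$, let $v(t)=v^i(t)$, where $i$ is the first index with $\mathcal H_u[t]v^i(t)<\Upsilon(t,\lambda)+\gamma$. Letting $\gamma\to0$ proves (2.7). ∎

*Proof of Theorem 2.4.* Let $\{m_i\}_{i\ge1}$ be dense in $M$, and put $e=\sum_i2^{-i}m_i\in M$. Since $M$ lies in no closed hyperplane,
$$\beta\ne0\ \text{ and }\ \beta\ge0\text{ on }M\quad\Longrightarrow\quad\langle\beta,e\rangle>0. \tag{4.4}$$
The sets $kM-ne$, with $k,n$ positive integers, are closed and have empty interior. By Baire's theorem, some $z\in H_2$ lies in none of them. Then
$$se+s^2z\notin M\qquad\forall\,s>0. \tag{4.5}$$
Indeed, suppose that $se+s^2z=m\in M$, and take integers $n\ge1/s$ and $k\ge s^{-2}+n$. Then $z+ne=s^{-2}m+(n-1/s)e\in kM$, which is excluded.

Take $X=H=H_1=H_2\times\mathbb R$, $A=0$, $T=1$, $x_0=0$, and
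$$U=M\times[-1,1],\qquad f(t,x,u)=u,\qquad g_0(\xi,a)=-a^2,\qquad h(\xi,a)=\xi-a^2e-a^4z.$$
Every final state $(\xi,a)$ belongs to $U$. By (4.5), admissibility forces $a=0$. So $(\bar x,\bar u)=(0,0)$ is a global minimizer. Clearly $h_x(0)$ is onto and $\mathcal R=M$.

The pair $u=(0,1)$, $y(t)=(0,t)$ is critical. It satisfies (T) with $c=0$ and $0\in V(t)$, so $\Upsilon\le0$. For $\lambda\in\Lambda_P$ we have $p_\lambda=(\beta,0)$, and (2.4) says that $\beta\ge0$ on $M$. The left-hand side of (2.7) is at most $-\alpha_0-\langle\beta,e\rangle$, which is negative by (4.4). ∎

*Proof of Theorem 2.5.* Let $\{e_k\}_{k\ge1}$ be orthonormal in $H_2$. Put $e(t)=e_k$ on $(2^{-k},2^{1-k}]$, and let $e_*=\int_0^1e\,dt=\sum_k2^{-k}e_k$. Take $X=H=H_2\times\mathbb R^2$, $A=0$, $T=1$, $x_0=0$, and
$$U=\{(a,\sigma,z,\tau)\in[-1,1]\times[0,1]\times H_2\times\mathbb R\mid|z|\le\tau\le1\},$$
$$f(t,x,(a,\sigma,z,\tau))=\big((a-1+t)e(t)+z,\ \sigma,\ \tau\big),$$
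$$g_0(\xi,s,m)=m-\frac{s^2}{16},\qquad h(\xi,s,m)=\xi-se_*.$$
The control $\bar u(t)=(1-t,0,0,0)$ gives $\bar x=0$, and $\mathcal R$ contains the unit ball.

Let $(\xi,s,m)$ be an admissible final state. Then $0\le s\le1$, $m\ge0$, and
$$2^{-k}s=\langle\xi,e_k\rangle\le2^{-k}2^{1-k}+m\qquad\forall\,k\ge1.$$
If $s>0$, choose $k$ with $s/8<2^{-k}\le s/4$. This gives $m\ge s^2/16$. Hence $(\bar x,\bar u)$ is a global minimizer.

The constant direction $u=(1,1,0,0)$ gives $y(1)=(e_*,1,0)$. For $0\le\varepsilon\le1$,
$$\operatorname{dist}(\bar u(t)+\varepsilon u,U)=(\varepsilon-t)_+\le\frac{\varepsilon^2}{4t}.$$
Thus $(y,u)$ is critical and $0\in V(t)$ for $t>0$.

For $\lambda\in\Lambda_P$ we have $p_\lambda=(\beta,-\langle\beta,e_*\rangle,\alpha_0)$. Testing (2.4) with $(1-t,0,z,1)$, $|z|\le1$, gives $|\beta|\le\alpha_0$. Hence $\alpha_0>0$, and the left-hand side of (2.7) is at most $-\alpha_0/16<0$. ∎

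## 5. Three examples

### 5.1. Controlled wave and heat equations

Let $\mathcal O\subset\mathbb R^3$ be a bounded smooth domain and $\mathcal O_0\subset\mathcal O$ a nonempty open set. Let $F\in C^2(\mathbb R)$ have bounded first and second derivatives. Since $H_0^1(\mathcal O)\subset L^6(\mathcal O)$, the map $z\mapsto F(z)$ is $C^2$ from $H^1_0(\mathcal O)$ to $L^2(\mathcal O)$, with bounded derivatives (see [8, Sect. 5.1]). Let $U\subset L^2(\mathcal O)$ be bounded and closed.

Consider $z_{tt}=\Delta z+F(z)+1_{\mathcal O_0}u$ with Dirichlet boundary conditions, and prescribe the whole final state. Thus $X=H=H_2=H_0^1(\mathcal O)\times L^2(\mathcal O)$, $q=1$ and $h(x)=x-x_T$. Assume that $\overline{\rm co}\,U$ has an interior point, as it does for a sphere. Assume also that the equation linearized along $\bar x$ is exactly controllable at time $T$ by $L^2$ controls.

Let $\mathcal G$ be the map from the control to the final state of the linearized equation. Then $\mathcal G\mathcal G^*$ is invertible. Since $\mathcal G$ is bounded on $L^1(0,T;L^2(\mathcal O))$, its right inverse $\mathcal G^*(\mathcal G\mathcal G^*)^{-1}$ is bounded from $X$ to $L^\infty(0,T;L^2(\mathcal O))$. Hence $\operatorname{int}\mathcal R\ne\emptyset$, wherever $\bar u(t)$ lies in $U$. At a local minimizer, Theorem 2.1 applies to every critical pair satisfying (T).

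For $z_t=\Delta z+F(z)+1_{\mathcal O_0}u$, with Dirichlet conditions and $z(0)\in H_0^1(\mathcal O)$, take $X=H_0^1(\mathcal O)$ and $H=L^2(\mathcal O)$. The energy estimate is (A1) with $q=2$. Under finitely many $C^2$ final point constraints, Theorem 2.1 applies to every critical pair, without any controllability assumption.

### 5.2. The gain from a common multiplier

Let $H_2$ be a separable Hilbert space with unit sphere $S$, and let $e\in S$. Take $X=H=H_1=H_2\times\mathbb R$, $A=0$, $T=1$, $x_0=0$, $f=u$, and
$$U=(\{0\}\times[-1,1])\cup(S\times\{0\}),\qquad g_0(\xi,a)=-a^2,\qquad h(\xi,a)=\xi+a^2e.$$
The control $\bar u=0$ satisfies the minimum principle with $\lambda=(1,0)$. With $\lambda=(0,e)$, it satisfies the stationarity condition of [8] and inequality (2.7) for every critical pair. So neither the minimum principle nor the conclusion of [8, Thm. 2.5] excludes it.

Here $\mathcal R$ is the closed unit ball, and (2.4) forces $\beta=0$. For $u=(0,1)$, which satisfies (T), the left-hand side of (2.7) is then $-\alpha_0<0$. By Theorem 2.1, $\bar u$ is not a local minimizer.

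For this direction, the set in assumption (H4) of [8] is the line $\{-e\}\times\mathbb R$. It has empty interior in every subspace containing it. Thus (H4) does not follow from $0\in\operatorname{int}\mathcal R$ and the surjectivity of $h_x$.

### 5.3. A direction of neither weak nor needle type

Let $\kappa>0$ and $U=[-1,1]$. Minimize $x_3(1)$ subject to $x(0)=0$, $x_1(1)=0$ and
$$\dot x_1=u,\qquad\dot x_2=u^2,\qquad\dot x_3=u^4-\kappa x_2^2.$$
A smooth cutoff of $x_2^2$ outside $[-2,2]$ gives (A2) and changes no trajectory.

At $\bar u=0$, the multipliers in $\Lambda_P$ have $p=(0,0,\alpha_0)$ with $\alpha_0>0$. The Hamiltonian $\alpha_0u^4$ has a unique minimizer, so there is no nonzero critical needle direction. Both terms of (2.7) vanish for every critical pair.

Now let $\psi(t)=\cos(\pi t/2)$, and let $\mu_n(t)$ give weight $1/2$ to each of the points $\pm\sqrt{\varepsilon_n\psi(t)}$. These controls generate $w=(0,0,\psi^2)$ for the direction $\phi=(0,\psi,0)$, $\Psi=0$. We have $y(t)=(0,\frac2\pi\sin(\pi t/2),0)$. If $\bar u$ is a local minimizer, (2.11) yields
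$$\frac12-\frac{2\kappa}{\pi^2}\ge0,\qquad\text{that is,}\qquad\kappa\le\frac{\pi^2}{4}.$$
Conversely, the cost equals $\int_0^1(\dot x_2^2-\kappa x_2^2)\,dt$, which is nonnegative for $\kappa\le\pi^2/4$ by Wirtinger's inequality. So Theorem 2.7 gives the exact threshold for optimality in this example.

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser (1990).

[2] J.F. Bonnans, X. Dupuis and L. Pfeiffer, Second-order necessary conditions in Pontryagin form for optimal control problems. *SIAM J. Control Optim.* **52** (2014) 3887–3916.

[3] J.F. Bonnans and H. Zidani, Optimal control problems with partially polyhedric constraints. *SIAM J. Control Optim.* **37** (1999) 1726–1741.

[4] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer (2000).

[5] R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions. *Appl. Math. Optim.* **21** (1990) 265–287.

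[6] L. Deng and X. Zhang, Second order necessary conditions for endpoints-constrained optimal control problems on Riemannian manifolds. arXiv:2007.05178.

[7] H.O. Fattorini, *Infinite Dimensional Optimization and Control Theory*. Cambridge University Press (1999).

[8] H. Frankowska and Q. Lü, Second order necessary conditions for optimal control problems of evolution equations involving final point equality constraints. *ESAIM: COCV* **27** (2021) 71.

[9] H. Frankowska, E.M. Marchini and M. Mazzola, Second order necessary conditions in optimal control of evolution systems. *J. Evol. Equ.* **23** (2023).

[10] H. Frankowska and N.P. Osmolovskii, Distance estimates to feasible controls for systems with final point constraints and second order necessary optimality conditions. *Syst. Control Lett.* **144** (2020) 104770.

[11] A.D. Ioffe, Towards the theory of strong minimum. A view from variational analysis. arXiv:1904.10647.

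[12] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*. Birkhäuser (1995).

[13] X. Liu, Q. Lü, H. Zhang and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems. arXiv:2102.00652.

[14] S.M. Robinson, Stability theory for systems of inequalities. II. Differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13** (1976) 497–513.

[15] G. Wachsmuth, No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints. arXiv:1902.07750.

[16] J. Warga, A second-order condition that strengthens Pontryagin's maximum principle. *J. Differential Equations* **28** (1978) 284–307.
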